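\documentclass[11pt]{article}

\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\pagestyle{headings}

\title{\textbf{Set Representations of Finite Information Algebras:\\Exact and Undecidable Size Exponents}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A set representation of an information algebra turns pieces of information into sets of worlds, domains into partitions, and joins of domains into common refinements. An embedding theorem stated by Kohlas would give such a representation on $n-1$ worlds for every $n$-element algebra with distinct extraction operators. We show that, over a fixed finite lattice $D$ of domains, a linear bound holds only if $D$ is a chain, although a polynomial bound always holds. For distributive $D$ the worst case is $\Theta(n^{b+1})$, where $b$ is the largest size of a chain in $D$ whose elements each have at least two upper covers. For arbitrary finite lattices it is undecidable, given $D$ and an integer $R$, whether $n^{R+o(1)}$ worlds always suffice. The proof is a reduction from the recognition of almost entropic matroids, which Yashfe showed to be undecidable.
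\end{abstract}

\tableofcontents

\section{Introduction and Overview}

Information algebras describe how pieces of information are combined and how the part relevant to a question, or domain, is extracted \citep{kohlas03}. Their concrete models are \textit{set algebras}, in which pieces of information are sets of possible worlds and domains are partitions. An embedding into a set algebra, as defined in \citet{kohlas18}, must send the join of two domains to the common refinement of their partitions. So the answers to two questions together determine the answer to the combined question. That paper uses this requirement to carry conditional independence from partitions back to domains. It states that an information algebra with distinct extraction operators can always be embedded by taking its nonzero elements as worlds. An algebra with $n$ elements would then need at most $n-1$ worlds.

The construction given there does not preserve joins in general (Section \ref{subsec:Frames}). We ask how many worlds are really needed. Fix a finite lattice $D$ of domains, and let $N_D(n)$ be the least number of worlds which suffices for every algebra over $D$ with at most $n$ elements. This number is bounded by a polynomial in $n$ (Section \ref{subsec:Covers}), so the problem is to find the optimal exponent $e(D)$. In Section \ref{sec:Distr} we prove $e(D) \geq b(D)+1$, where $b(D)$ is the largest size of a chain whose elements each have at least two upper covers. It follows that a linear bound is possible only for chains. For distributive lattices we prove the matching upper bound.

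Section \ref{sec:Matroid} contains the main result: no algorithm decides, for a finite lattice $D$ and an integer $R$, whether $e(D) \leq R$. From a finite matroid $M$ of positive rank we construct $D$ and $R$ such that $e(D) \geq R$, with equality exactly if $M$ is almost entropic. This last property is undecidable by a theorem of \citet{yashfe25}. The lower bound uses one simple family of algebras. The difficulty is to show that, for almost entropic $M$, no other family has a larger exponent. For this purpose the lattice is designed so that the lower bound already pays for certain auxiliary coordinates, which can then be used to represent an arbitrary algebra. The undecidability persists if only commutative algebras are admitted.

The closest earlier work is the following. \citet{kohlasschmid20} represent commutative information algebras on their nonzero elements. Their morphisms need not preserve joins of questions, so their theorem is not affected. If $D$ is a power set, the passage from arbitrary monotone families of partitions to join-preserving ones is familiar from the logic of distributed knowledge, where it is done by an infinite unravelling \citep{fhv92,baltagsmets20}. Related covers of polynomial size, for hypergraphs of bounded width, are constructed in \citet{bgo14}. Entropy and groups are used in \citet{gt17} to describe the largest output of a database query under functional dependencies, whereas we are concerned with smallest models.

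Our upper bounds borrow ideas from secret sharing. Lemma \ref{le:Defect} uses the additive sharing of \citet{isn87}. In the weakly private schemes of \citet{bf07}, some parties hold the secret, others hold decoys, and only a short description of who holds what is protected; see \citet{bikl25} for schemes with shares of linear size. We adapt this idea to arbitrary finite information algebras. The ordering of coordinates by age in Section \ref{subsec:DistrUp} is in the spirit of bounded time-stamps \citep{il93}.

\section{Information Algebras and Set Algebras}

\subsection{Domain-free Algebras} \label{subsec:Alg}

Throughout, $D$ is a finite lattice with least element $\bot$ and greatest element $\top$. We use the axioms of \citet{kohlas18}. An \textit{information algebra} over $D$ is an idempotent commutative semigroup $(\Psi;\cdot)$ with unit $1$ and null element $0$, together with maps $\epsilon_x : \Psi \to \Psi$ for $x \in D$, such that
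\begin{description}
\item[E1] $\epsilon_x(0) = 0$,
\item[E2] $\psi \cdot \epsilon_x(\psi) = \psi$,
\item[E3] $\epsilon_x(\epsilon_x(\phi) \cdot \psi) = \epsilon_x(\phi) \cdot \epsilon_x(\psi)$,
\item[E4] every $\psi$ is fixed by some $\epsilon_x$,
\item[E5] $\epsilon_x(\psi) = \psi$ and $x \leq y$ imply $\epsilon_y(\psi) = \psi$.
\end{description}
All algebras considered here are finite and satisfy $1 \neq 0$. We write $\phi \leq \psi$ if $\phi \cdot \psi = \psi$. The maps $\epsilon_x$ are monotone, and $\epsilon_x \circ \epsilon_y = \epsilon_x$ for $x \leq y$ \citep[Section 2.1]{kohlas18}. By E4 and E5, $\epsilon_\top$ is the identity.

The algebra is \textit{commutative} if $\epsilon_x \circ \epsilon_y = \epsilon_{x \wedge y}$ for all $x,y$. We call it \textit{reduced} if $\epsilon_x(\Psi) \neq \epsilon_y(\Psi)$ for $x \neq y$. This is assumed in the embedding theorems of \citet{kohlas18}.

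Every algebra $\Psi$ lies in a reduced one which is not much larger. Let $\Psi^+$ consist of $0$ and all pairs $(\psi,S)$ with $\psi \neq 0$ and $S \subseteq D$. Define
\[
(\phi,S) \cdot (\psi,T) = (\phi \cdot \psi, S \cup T), \qquad
\epsilon_x(\psi,S) = (\epsilon_x(\psi), \{z \in S : z \leq x\}),
\]
where a pair with first component $0$ is read as $0$. Since $\epsilon_x(\psi) = 0$ holds only for $\psi = 0$, the axioms can be checked componentwise. The algebra $\Psi^+$ is reduced, because $\epsilon_y$ fixes $(1,\{x\})$ iff $x \leq y$. It has at most $2^{|D|}|\Psi|$ elements, contains $\Psi$ as a subalgebra via $\psi \mapsto (\psi,\emptyset)$, and is commutative if $\Psi$ is.

The following example will be used repeatedly. For $k \geq 2$ let
\[
\Phi_k = \{1,\phi_1,\ldots,\phi_k,0\}, \qquad \phi_i \cdot \phi_j = 0 \text{ for } i \neq j.
\]
Let $\epsilon_\top$ be the identity, and for $x \neq \top$ let $\epsilon_x$ fix $0$ and send all other elements to $1$. This is a commutative information algebra over $D$.

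\subsection{Frames and Set Representations} \label{subsec:Frames}

\begin{definition}
\textit{Frame:} A frame over $D$ is a finite nonempty set $X$ with equivalence relations $\equiv_x$, $x \in D$, such that $\equiv_y$ refines $\equiv_x$ whenever $x \leq y$. The classes $[t]_x$ of $\equiv_x$ are called $x$-blocks. The frame has \textit{defect at most $K$} if, for all $x,y$, the intersection of an $x$-block and a $y$-block contains at most $K$ blocks of $x \vee y$. It is \textit{exact} if this holds with $K=1$.
\end{definition}

So a frame is exact iff joins correspond to common refinements. Only incomparable pairs $x,y$ matter for the defect. For $A \subseteq X$, the \textit{saturation} $\sigma_x(A)$ is the union of the $x$-blocks which meet $A$.

\begin{definition}
\textit{Set Representation:} A set representation of $\Psi$ is an exact frame $U$, whose points are called worlds, with an injective map $f : \Psi \to 2^U$ such that
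\begin{equation} \label{eq:Rep}
f(\phi \cdot \psi) = f(\phi) \cap f(\psi), \quad f(1) = U, \quad f(0) = \emptyset, \quad f(\epsilon_x(\psi)) = \sigma_x(f(\psi)).
\end{equation}
\end{definition}

For reduced algebras, this is precisely an embedding, in the sense of \citet{kohlas18}, into a set algebra with a finite universe. Let $\mu(\Psi)$ be the least number of worlds in a set representation of $\Psi$, and put
\[
N_D(n) = \max\{\mu(\Psi) : \Psi \text{ an algebra over } D,\ |\Psi| \leq n\}, \qquad
e(D) = \limsup_{n \to \infty} \frac{\log N_D(n)}{\log n}.
\]
A representation restricts to every subalgebra, so $\mu(\Psi^+) \geq \mu(\Psi)$. Therefore neither $e(D)$ nor the orders of growth found below change if only reduced algebras are admitted.

The \textit{canonical frame} of $\Psi$ is $X = \Psi \setminus \{0\}$, with $s \equiv_x t$ iff $\epsilon_x(s) = \epsilon_x(t)$. Here $\equiv_\top$ is equality. The map $f_0(\psi) = \{t \in X : t \geq \psi\}$ is injective and satisfies the equations (\ref{eq:Rep}), as shown in \citet[Sections 5.1 and 6.1]{kohlas18}. We recall the argument for the last equation. If $t \geq \epsilon_x(\psi)$, then $s = \epsilon_x(t) \cdot \psi$ satisfies $s \geq \psi$ and $\epsilon_x(s) = \epsilon_x(t) \neq 0$. Conversely, $t \equiv_x s \geq \psi$ gives $t \geq \epsilon_x(s) \geq \epsilon_x(\psi)$.

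It is also asserted there that the canonical frame is exact. This fails even for reduced commutative algebras. If $x \vee y = \top$ and $x,y \neq \top$, then the distinct elements $(1,\emptyset)$ and $(\phi_1,\emptyset)$ of $\Phi_k^+$ are equivalent for $x$ and for $y$, but not for $x \vee y$.

\subsection{Covers} \label{subsec:Covers}

A frame $Y$ \textit{covers} a frame $X$ if there is a surjection $\pi : Y \to X$ which maps every $x$-block onto an $x$-block, for all $x \in D$. This relation is transitive. The map $A \mapsto \pi^{-1}(A)$ is then injective and commutes with intersection and saturation. Hence every exact cover of the canonical frame gives a set representation, namely $f(\psi) = \pi^{-1}(f_0(\psi))$. The next lemma shows that a small defect can be removed at a small cost.

\begin{lemma} \label{le:Defect}
A frame $Y$ of defect at most $K$, where $K$ is a positive integer, has an exact cover with at most $|Y| K^{|D|^3}$ points.
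\end{lemma}

\begin{proof}
For every pair $p = (x,y)$ of incomparable elements write $\hat p = x \vee y$. Choose a map $\iota_p : Y \to \Z_K$ which is constant on $\hat p$-blocks and takes different values on different $\hat p$-blocks inside the intersection of an $x$-block and a $y$-block.

Let $U$ consist of all $(t,v)$, where $t \in Y$ and $v$ has a coordinate $v_{p,z} \in \Z_K$ for each such $p$ and each $z \not\geq \hat p$, subject to
\begin{equation} \label{eq:Sum}
\sum_{z \not\geq \hat p} v_{p,z} = \iota_p(t) \quad \text{for all } p.
\end{equation}
None of these sums is empty, so $(t,v) \mapsto t$ is onto. The bound on $|U|$ is clear. We obtain a frame by setting
\[
(t,v) \equiv_x (t',v') \quad \text{iff} \quad t \equiv_x t' \text{ and } v_{p,z} = v'_{p,z} \text{ for all coordinates with } z \not\geq x.
\]

Suppose that two points are equivalent for incomparable $x$ and $y$. Then they agree in all coordinates with $z \not\geq x \vee y$. By (\ref{eq:Sum}) we get $\iota_{(x,y)}(t) = \iota_{(x,y)}(t')$, hence $t \equiv_{x \vee y} t'$. So $U$ is exact.

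Finally let $(t,v) \in U$ and $t' \equiv_x t$. If $\hat p \leq x$, then $\iota_p(t') = \iota_p(t)$. For every other $p$ there is a coordinate $v_{p,x}$, and we add $\iota_p(t') - \iota_p(t)$ to it. This gives a point $(t',v') \in U$ in the $x$-block of $(t,v)$. So $U$ covers $Y$.
\end{proof}

The defect of the canonical frame is at most its size. This gives the following corrected form of the embedding theorem for finite algebras.

\begin{theorem} \label{th:Poly}
Every finite information algebra over $D$ has a set representation, and $N_D(n) \leq n^{1+|D|^3}$.
\end{theorem}

\section{Distributive Lattices of Domains} \label{sec:Distr}

\subsection{A Lower Bound for All Lattices}

Call an element of $D$ \textit{branching} if it has at least two upper covers. Let $b(D)$ be the largest size of a chain of branching elements.

\begin{lemma} \label{le:BranchLow}
Let $D$ be any finite lattice, $b = b(D)$ and $k \geq 2$. There is an algebra $\Psi$ over $D$ with at most $(b+1)k + 2^{b+1}$ elements such that $\mu(\Psi) \geq k^{b+1}$.
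\end{lemma}

\begin{proof}
If $b = 0$, take $\Phi_k$; the sets $f(\phi_i)$ are nonempty and disjoint. Otherwise let $x_1 < \cdots < x_b$ be branching. Choose distinct upper covers $x'_i$ and $y_i$ of $x_i$, with $x'_i \leq x_{i+1}$ for $i < b$. Put $q_i = x'_i \vee y_i$ and $q_0 = \top$. For $i \geq 1$, the element $q_i$ is below neither $x'_i$ nor $y_i$. In particular $x'_i,y_i \neq \top$.

Let $X$ be the disjoint union of sets $X_0,\ldots,X_b$ of size $k$. For $x \in D$ put
\[
C_x = \bigcup \{X_i : q_i \not\leq x\}.
\]
The $x$-blocks are $C_x$, if it is nonempty, and the singletons outside $C_x$. This defines a frame in which $\equiv_\top$ is equality. Let $\Psi$ consist of the singletons and of all unions of sets $X_i$, including the empty union. It is closed under intersection and saturation. With these operations it is an information algebra of the stated size.

Consider a set representation $f$ of $\Psi$ on $U$, and put $V = f(X_0) \neq \emptyset$. Let $a(x)$ be the number of $x$-blocks of $U$ which meet $V$. This is an increasing function of $x$. We claim that $a(x'_i) \geq k\,a(x_i)$.

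Fix $u \in V$. For $t \in X_i$ we have $X_0 \subseteq C_{y_i} = \sigma_{y_i}(\{t\})$. So there is a world $u_t \in f(\{t\})$ with $u_t \equiv_{y_i} u$. All these worlds lie in the $x_i$-block of $u$. If $u_s \equiv_{x'_i} u_t$, then exactness gives $u_s \equiv_{q_i} u_t$. This forces $s = t$, since the sets $f(\{t\})$, $t \in X_i$, are disjoint unions of $q_i$-blocks. Moreover $t \in C_{x'_i} = \sigma_{x'_i}(X_0)$, so the $x'_i$-block of $u_t$ meets $V$. This proves the claim.

It follows that $a(x'_b) \geq k^b$. For $t \in X_0$ we have $X_0 \subseteq \sigma_{x'_b}(\{t\})$. Hence each $x'_b$-block which meets $V$ meets all of the $k$ disjoint sets $f(\{t\})$, $t \in X_0$. Thus $|U| \geq k^{b+1}$.
\end{proof}

\subsection{The Matching Upper Bound} \label{subsec:DistrUp}

Let $D$ now be distributive. We identify it with the lattice of down-sets of a poset $J$ with $d$ elements. For $j \in J$ let $j^+ = \{j' \in J : j' \not> j\}$, which is a down-set.

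\begin{lemma} \label{le:BranchUp}
A frame $X$ over $D$ with $k$ points has a cover with at most $d!\,k^{b(D)+1}$ points and defect at most $d+1$.
\end{lemma}

\begin{proof}
Consider pairs $(t,\tau)$, where $t \in X$ and $\tau_j$ is a $j^+$-block for every $j \in J$. Let $Y$ consist of those pairs for which there is a linear extension $j_1,\ldots,j_d$ of $J$ such that
\begin{equation} \label{eq:Age}
\tau_{j_s} \subseteq [t]_{I_s} \text{ for all } s, \quad \text{where } I_s = \{j_1,\ldots,j_s\}.
\end{equation}
Define $(t,\tau) \equiv_x (t',\tau')$ iff $t \equiv_x t'$ and $\tau_j = \tau'_j$ for all $j \in x$. In every linear extension we have $I_s \subseteq j_s^+$. So the choice $\tau_j = [t]_{j^+}$ always satisfies (\ref{eq:Age}), and the projection $Y \to X$ is onto.

1.) $Y$ covers $X$. Let $(t,\tau) \in Y$ and $t' \equiv_x t$. Keep $\tau_j$ for $j \in x$, and replace it by $[t']_{j^+}$ for $j \notin x$. List first the elements of $x$ and then the others, each group in its old order. This is again a linear extension. For $j \notin x$, condition (\ref{eq:Age}) holds as just noted. For $j_s \in x$, the new initial segment ending in $j_s$ is $I_s \cap x$, and
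\[
\tau_{j_s} \subseteq [t]_{I_s} \subseteq [t]_{I_s \cap x} = [t']_{I_s \cap x}.
\]
So the new pair belongs to $Y$, and it lies in the $x$-block of $(t,\tau)$.

2.) The defect. Let $z = x \cup y$ with $x,y$ incomparable. On the intersection of an $x$-block and a $y$-block, all $\tau_j$ with $j \in z$ are fixed. If $j_s$ is the last element of $z$ in a linear extension satisfying (\ref{eq:Age}), then $z \subseteq I_s$ and hence $\tau_{j_s} \subseteq [t]_z$. This leaves at most $d$ possibilities for $[t]_z$.

3.) The size. Fix $t$ and the linear extension. If $I_s = j_s^+$, then (\ref{eq:Age}) determines $\tau_{j_s}$. Otherwise there are at most $k$ choices. In that case take a minimal element $j$ of $j_s^+ \setminus I_s$. All elements strictly below $j$ lie in $I_s$, and $j_s$ is not among them. So $I_{s-1} \cup \{j\}$ and $I_s$ are two upper covers of $I_{s-1}$. This can happen for at most $b(D)$ values of $s$.
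\end{proof}

Apply Lemmas \ref{le:BranchUp} and \ref{le:Defect} to the canonical frame. Together with Lemma \ref{le:BranchLow}, this determines the order of growth.

\begin{theorem} \label{th:Distr}
For every finite lattice $D$ we have $N_D(n) = \Omega(n^{b(D)+1})$. If $D$ is distributive, then $N_D(n) = \Theta(n^{b(D)+1})$. The constants depend on $D$.
\end{theorem}

The meet of two incomparable elements is branching. So $N_D(n)$ is linear if $D$ is a chain, and at least quadratic otherwise. The exponent is $d$ for the subsets of $d \geq 1$ variables, and $2m$ for the product of two chains of length $m \geq 1$. For $m$ four-element Boolean lattices stacked on top of each other, which also gives height $2m$, it is only $m+1$.

\section{Lattices of Domains Derived from Matroids} \label{sec:Matroid}

\subsection{Almost Entropic Matroids}

Let $M$ be a matroid on a finite set $E$, with rank function $\rk$, closure operator $\cl$ and rank $r \geq 1$. We use two standard facts \citep{oxley11}: every flat is the intersection of the hyperplanes containing it, and the rank increases by one at each step of a maximal chain of flats. Let $O = \cl(\emptyset)$, and put
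\[
L = |E| + 1.
\]

An \textit{entropy function} on $E$ is a map $A \mapsto H((\xi_e)_{e \in A})$, where the $\xi_e$ are random variables on a finite probability space. The matroid is \textit{almost entropic} if $\rk$ lies in the closure of the set of entropy functions. We rely on three results.
\begin{description}
\item[F1] The closure of the set of entropy functions is a convex cone \citep{zy97}.
\item[F2] Every entropy function is a limit of functions $A \mapsto \frac{1}{m}\log_2 [\Gamma : \bigcap_{e \in A} \Gamma_e]$, where $m$ is a positive integer and the $\Gamma_e$ are subgroups of a finite group $\Gamma$ \citep{cy02}.
\item[F3] No algorithm decides whether a given finite matroid is almost entropic \citep{yashfe25}.
\end{description}

Let $\Omega$ be a finite nonempty set of tuples indexed by $E$. For $A \subseteq E$ write $\omega|A$ for the restriction of a tuple, and $\Omega_A$ for the set of these restrictions. An \textit{$A$-fibre} is the set of all tuples in $\Omega$ with a given restriction from $\Omega_A$. We call $\Omega$ \textit{uniform} if, for each $A$, all $A$-fibres have the same size.

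\begin{lemma} \label{le:Omega}
Let $M$ be almost entropic and $0 < \gamma \leq 1/(4L)$. There is a $q > 1$ such that, for all sufficiently large $k$, there are a number $Q$ with $k^L \leq Q \leq qk^L$, a uniform set $\Omega$ and maps $\lambda_e : \Omega_{\{e\}} \to \Z_k$ with the following properties:
\begin{enumerate}
\item $Q^{\rk(A) - \gamma} \leq |\Omega_A| \leq Q^{\rk(A) + \gamma}$ for all $A \subseteq E$,
\item for every flat $F$ and every $t \in \Z_k$, each $F$-fibre contains a tuple $\omega$ with $\lambda_e(\omega_e) = t$ for all $e \notin F$.
\end{enumerate}
\end{lemma}

\begin{proof}
1.) By F2 there are a finite group $\Gamma$, subgroups $\Gamma_e$ and a number $q > 1$ such that $\log_q [\Gamma : \bigcap_{e \in A} \Gamma_e]$ is within $\gamma$ of $\rk(A)$ for all $A$. The tuples of cosets $(a\Gamma_e)_{e \in E}$, $a \in \Gamma$, form a uniform set, since $\Gamma$ acts transitively on them. They have $[\Gamma : \bigcap_{e \in A} \Gamma_e]$ restrictions to $A$. Let $N$ be least with $q^N \geq k^L$, and put $Q = q^N$. Take for $\Omega$ the $N$-th Cartesian power of this set, regarded as a set of tuples indexed by $E$.

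2.) Choose all values of all maps $\lambda_e$ independently and uniformly at random. Let $F \neq E$ be a flat and $C$ an $F$-fibre. For $e \notin F$, the coordinate $e$ divides $C$ into
\[
|\Omega_{F \cup \{e\}}| / |\Omega_F| \geq Q^{1 - 2\gamma} \geq k^{|E| + 1/2}
\]
parts of equal size. Take a maximal family of tuples in $C$ which differ pairwise in every coordinate outside $F$. Each tuple of $C$ agrees with a member of the family in some such coordinate. So the family has at least $k^{|E|+1/2}/|E|$ members.

For a given $t$, each member has the required property with probability at least $k^{-|E|}$. These events involve disjoint sets of random values, so they are independent. All of them fail with probability at most $\exp(-\sqrt{k}/|E|)$. There are at most $2^{|E|}|\Omega|k$ triples $(F,C,t)$, and this is bounded by a polynomial in $k$. Hence suitable maps exist for large $k$.
\end{proof}

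\subsection{The Lattice}

Let $(G_i)_{i \in I}$ be a list of the hyperplanes of $M$ in which each hyperplane occurs exactly twice. Define the \textit{core}
\[
D_0 = \{(F,T) : F \text{ a flat},\ T \subseteq I,\ F \subseteq G_i \text{ for all } i \notin T\},
\]
ordered componentwise. It has joins $(F,T) \vee (F',T') = (\cl(F \cup F'), T \cup T')$, least element $\bot = (O,\emptyset)$ and greatest element $\top = (E,I)$. Think of $I$ as a set of registers, and of $(F,T)$ as the question which asks for the variables in $F$ and the registers in $T$. Put
\[
m_i = (G_i, I \setminus \{i\}), \qquad p_i = (G_i, I).
\]
The condition in the definition of $D_0$ ensures that, for $(F,T) \in D_0$,
\begin{equation} \label{eq:Key}
(F,T) \not\leq m_i \quad \text{iff} \quad i \in T.
\end{equation}
So every core element which is not below $m_i$ can read register $i$.

Write $[l] = \{1,\ldots,l\}$. Let $\mathcal{S}$ be the family of the sets $\{l\}$ and $[l]$ for $1 \leq l \leq L$. Any two of these sets are nested or disjoint. For $i \in I$, $\eta \in \{0,1\}$ and $S \in \mathcal{S}$ we add a new \textit{outer} element $g(i,\eta,S)$. The additional order relations are exactly the following:
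\begin{enumerate}
\item $x \leq g(i,\eta,S)$ for all $x \in D_0$ with $x \leq m_i$,
\item $g(i,\eta,S) \leq g(i,\eta,S')$ for $S \supseteq S'$,
\item $g(i,\eta,S) \leq \top$.
\end{enumerate}
Call the resulting poset $D_M$.

Joins of core elements are unchanged, since two core elements below $g(i,\eta,S)$ have their join below $m_i$. The only upper bounds of $g(i,\eta,S)$ other than $\top$ are the elements $g(i,\eta,S')$ with $S' \subseteq S$. Anything below one of these is comparable with $g(i,\eta,S)$, because intersecting members of $\mathcal{S}$ are nested. So an outer element and an element incomparable with it have join $\top$. Therefore $D_M$ is a lattice, and
\begin{equation} \label{eq:Joins}
x \vee y \in D_0 \setminus \{\bot\} \quad \text{whenever $x$ and $y$ are incomparable.}
\end{equation}
For the rest of this section let $D = D_M$ and
\[
R = L\,(r + |I|).
\]

\subsection{The Lower Bound}

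\begin{lemma} \label{le:MatLow}
Over $D_M$ we have $\mu(\Phi_k) \geq k^R$ for all $k \geq 2$. If $M$ is not almost entropic, then there is a $\delta_0 > 0$ such that $\mu(\Phi_k) \geq k^{R + \delta_0}$ for all $k \geq 2$.
\end{lemma}

\begin{proof}
Take a set representation $f$ of $\Phi_k$ on $U$. Choose a $\top$-block uniformly at random, and let $\xi_x$ be the $x$-block containing it. Put $h(x) = H(\xi_x)/\log_2 k$, so that $|U| \geq k^{h(\top)}$. By exactness, $\xi_{y \vee z}$ and $(\xi_y,\xi_z)$ determine each other. Since conditioning does not increase entropy,
\begin{equation} \label{eq:Sub}
h(y) - h(x) \geq h(y \vee z) - h(z) \quad \text{if } x \leq y \text{ and } x \leq z.
\end{equation}
For $x \neq \top$ we have $\sigma_x(f(\phi_j)) = U$ for all $j$. The sets $f(\phi_j)$ are disjoint unions of $\top$-blocks. So each $x$-block contains at least $k$ blocks of $\top$, and
\begin{equation} \label{eq:One}
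h(\top) - h(x) \geq 1 \quad \text{for } x \neq \top.
\end{equation}

1.) The outer elements. For $2 \leq l \leq L$, apply (\ref{eq:Sub}) with $x = g(i,\eta,[l])$, $y = g(i,\eta,[l-1])$ and $z = g(i,\eta,\{l\})$. Here $y \vee z = \top$, so $h(y) - h(x) \geq 1$. Summing over $l$ and using (\ref{eq:One}) for $g(i,\eta,[1])$, we get
\[
h(\top) - h(g_{i\eta}) \geq L, \quad \text{where } g_{i\eta} = g(i,\eta,[L]).
\]
Next apply (\ref{eq:Sub}) with $x = m_i$ and $z = g_{i0}$, once for $y = p_i$ and once for $y = g_{i1}$. Both times $y \vee z = \top$, so $h(y) - h(m_i) \geq L$. With
\[
\alpha_i = h(p_i) - h(m_i), \qquad \beta_i = h(\top) - h(p_i),
\]
we obtain
\begin{equation} \label{eq:AlphaBeta}
\alpha_i \geq L, \qquad \alpha_i + \beta_i \geq 2L.
\end{equation}

2.) The core. If $i \notin T$, then (\ref{eq:Sub}) with $z = m_i$ gives $h(O,T \cup \{i\}) - h(O,T) \geq \alpha_i$. Hence
\begin{equation} \label{eq:Registers}
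h(O,I) \geq \sum_{i \in I} \alpha_i.
\end{equation}
For a flat $F$ put $\rho(F) = h(F,I) - h(O,I)$. If a flat $F'$ covers $F$, there is an $i$ with $F \subseteq G_i$ and $F' \not\subseteq G_i$. For every such $i$, inequality (\ref{eq:Sub}) with $z = p_i$ gives
\begin{equation} \label{eq:Step}
\rho(F') - \rho(F) \geq \beta_i.
\end{equation}
Choose such an index for each step of a maximal chain of flats. Different steps require different hyperplanes, so we get a set $B \subseteq I$ of $r$ indices. By (\ref{eq:AlphaBeta}), (\ref{eq:Registers}) and (\ref{eq:Step}),
\begin{equation} \label{eq:Total}
h(\top) = h(O,I) + \rho(E) \geq \sum_{i \in I} \alpha_i + \sum_{i \in B} \beta_i \geq R + \sum_{i \notin B} (\alpha_i - L).
\end{equation}
Thus $\delta = h(\top) - R$ is nonnegative, which is the first assertion.

3.) Near equality. Since every hyperplane is listed twice, $B$ can be chosen to avoid any given index $i$. So (\ref{eq:Total}) yields $\alpha_i \leq L + \delta$, and hence $\beta_i \geq L - \delta$, for all $i$. Also $\rho(E) \leq Lr + \delta$ by (\ref{eq:Registers}). Applying (\ref{eq:Step}) along a maximal chain through $F$, we find
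\[
(L - \delta)\rk(F) \leq \rho(F) \leq Lr + \delta - (L - \delta)(r - \rk(F)).
\]
Therefore
\begin{equation} \label{eq:Close}
|\rho(\cl(A)) - L\rk(A)| \leq (r+1)\delta \quad \text{for all } A \subseteq E.
\end{equation}
Put $\zeta_e = \xi_{(\cl(\{e\}),I)}$. By exactness,
\[
\rho(\cl(A)) = H\big((\zeta_e)_{e \in A} \mid \xi_{(O,I)}\big) / \log_2 k.
\]
As a function of $A$, this is a nonnegative combination of entropy functions, so it lies in the closed cone of F1. If $M$ is not almost entropic, then $L\rk$ has positive distance from this cone. By (\ref{eq:Close}), $\delta$ is then at least some $\delta_0 > 0$ which depends only on $M$.
\end{proof}

\subsection{The Upper Bound}

Assume that $M$ is almost entropic, and fix $\gamma$ as in Lemma \ref{le:Omega}. Let $\Psi$ be an arbitrary algebra over $D_M$ whose canonical frame $X$ has $k$ points, with $k$ large enough for that lemma. Identify $X$ with $\Z_k$ by any bijection, and take $Q$, $\Omega$ and the maps $\lambda_e$ from the lemma.

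We first build a frame which depends only on $k$. Its points are the pairs
\[
w = (\omega,v) \in W = \Omega \times (\Z_k^L)^I.
\]
So each register $v_i$ consists of $L$ coordinates in $\Z_k$. Fix a bijection $\nu : \Z_k^L \to \{0,\ldots,k^L-1\}$. For $i \in I$ let $\theta_i$ be a permutation of $\Omega$ whose cycles are exactly the $G_i$-fibres. Define the \textit{answer} $\kappa_y(w)$ to a question $y \in D$ by
\begin{align*}
\kappa_{(F,T)}(w) &= \big(\omega|F,\ (v_i)_{i \in T}\big), \\
\kappa_{g(i,\eta,S)}(w) &= \big(\theta_i^{\,\eta\,\nu(v_i)}(\omega),\ (v_j)_{j \neq i},\ v_i|([L] \setminus S)\big).
\end{align*}
Let $w \equiv_y w'$ iff $\kappa_y(w) = \kappa_y(w')$. The permutation $\theta_i$ does not change $\omega|G_i$, so the answer to $g(i,\eta,S)$ determines the answer to $m_i$. The remaining monotonicity conditions are immediate, and $W$ is a frame.

For a core element $x = (F,T)$ we define the \textit{list}
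\[
\Lambda_x(w) = \{\lambda_e(\omega_e) : e \in F\} \cup \{\Sigma v_i : i \in T\} \subseteq X,
\]
where $\Sigma v_i$ is the sum of the coordinates of $v_i$. The list depends only on $\kappa_x(w)$ and has at most $c = |E| + |I|$ members.

\begin{lemma} \label{le:W}
The frame $W$ has the following properties:
\begin{enumerate}
\item its defect is at most $K = \lceil Q^{2\gamma} \rceil$,
\item for all $y \in D$, $w \in W$ and $t \in X$ there is a $w' \equiv_y w$ such that $t \in \Lambda_x(w')$ for every $x \in D_0$ with $x \not\leq y$.
\end{enumerate}
\end{lemma}

\begin{proof}
1.) The answers to $(F,T)$ and $(F',T')$ determine $\omega|(F \cup F')$ and the registers in $T \cup T'$. By uniformity, the number of possible restrictions of $\omega$ to $\cl(F \cup F')$ is then $|\Omega_{\cl(F \cup F')}|/|\Omega_{F \cup F'}| \leq Q^{2\gamma}$.

Now let $y$ be incomparable with $g = g(i,\eta,S)$. The answer to $g$ together with $v_i$ determines $w$. If $y$ is a core element, its answer contains $v_i$ by (\ref{eq:Key}). The same holds if $y$ is an outer element with an index $j \neq i$. If $y = g(i,\eta,S')$, then $S$ and $S'$ are disjoint, and the two answers together determine $v_i$.

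There remains the case $y = g(i,1-\eta,S')$. The two answers determine $\omega$ and $\theta_i^{\,\nu(v_i)}(\omega)$. Hence they determine $\nu(v_i)$ modulo the size of a $G_i$-fibre, which is at least $Q^{1-2\gamma}$. Since $k^L \leq Q$, at most $K$ values of $v_i$ are possible.

2.) Let first $y = (F,T)$. By Lemma \ref{le:Omega}, choose $\omega'$ in the $F$-fibre of $\omega$ with $\lambda_e(\omega'_e) = t$ for all $e \notin F$. Keep the registers in $T$, and give every other register the sum $t$. A core element $x \not\leq y$ contains an element outside $F$ or a register outside $T$, so its list contains $t$.

Let now $y = g(i,\eta,S)$. Change one coordinate of $v_i$ with index in $S$, so that the new value $v'_i$ has sum $t$. Keep the other registers, and put
\[
\omega' = \theta_i^{\,\eta\,(\nu(v_i) - \nu(v'_i))}(\omega).
\]
The answer to $y$ is unchanged. A core element $x \not\leq y$ is not below $m_i$. By (\ref{eq:Key}) it contains register $i$, so its list contains $t$.
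\end{proof}

We now join $W$ to the canonical frame. Let
\[
Y = \{(w,t) \in W \times X : [t]_x \cap \Lambda_x(w) \neq \emptyset \text{ for all } x \in D_0 \setminus \{\bot\}\},
\]
with $(w,t) \equiv_y (w',t')$ iff $w \equiv_y w'$ and $t \equiv_y t'$.

\begin{lemma} \label{le:Y}
$Y$ is a frame which covers $X$. It has at most $c\,|W|$ points and defect at most $cK$.
\end{lemma}

\begin{proof}
Item 2 of Lemma \ref{le:W} with $y = \bot$ shows that the projection $Y \to X$ is onto. Let $(w,t) \in Y$ and $t' \equiv_y t$. Take $w' \equiv_y w$ from the same item, applied to $t'$, and consider $x \in D_0 \setminus \{\bot\}$. If $x \leq y$, then $\Lambda_x(w') = \Lambda_x(w)$ and $[t']_x = [t]_x$. If $x \not\leq y$, then $t' \in \Lambda_x(w')$. So $(w',t') \in Y$, and $Y$ covers $X$.

In $X$ the relation $\equiv_\top$ is equality. Hence $(w,t) \in Y$ implies $t \in \Lambda_\top(w)$, which gives $|Y| \leq c\,|W|$.

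Let $x,y$ be incomparable and $z = x \vee y$. On the intersection of an $x$-block and a $y$-block of $Y$, there are at most $K$ possibilities for $[w]_z$. By (\ref{eq:Joins}), $z$ belongs to $D_0 \setminus \{\bot\}$. So each of these possibilities fixes $\Lambda_z(w)$ and leaves at most $c$ possibilities for $[t]_z$.
\end{proof}

We have $|W| \leq Q^{r+\gamma} k^{L|I|}$ and $Q \leq qk^L$. Lemma \ref{le:Defect}, applied to $Y$, therefore gives
\begin{equation} \label{eq:Upper}
\mu(\Psi) \leq c\,|W|\,(cK)^{|D|^3} \leq C\, k^{R + \gamma L (1 + 2|D|^3)},
\end{equation}
where $C$ depends only on $M$ and $\gamma$. By Theorem \ref{th:Poly} we can enlarge $C$ so that the final bound also holds for the finitely many values of $k$ excluded above.

\subsection{Undecidability of the Exponent}

In (\ref{eq:Upper}) the number $\gamma$ can be taken arbitrarily small, while $D_M$ and $R$ do not depend on it. The algebra $\Phi_k$ has $k+2$ elements. Together with Lemma \ref{le:MatLow}, this proves the following theorem.

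\begin{theorem} \label{th:Matroid}
Let $M$ be a finite matroid of positive rank, and let $D = D_M$ and $R$ be as above.
\begin{enumerate}
\item If $M$ is almost entropic, then $N_D(n) = n^{R + o(1)}$.
\item Otherwise there is a $\delta_0 > 0$ such that $N_D(n) \geq (n-2)^{R + \delta_0}$ for all $n \geq 4$.
\end{enumerate}
\end{theorem}

Matroids representable over a finite field fall under the first case. The V\'amos matroid falls under the second, since it violates the information inequality of \citet{zy98}. The main result now follows.

\begin{theorem} \label{th:Undec}
No algorithm decides, given a finite lattice $D$ and an integer $R$, whether $e(D) \leq R$. This remains true if $e(D)$ is defined using only reduced commutative algebras.
\end{theorem}

\begin{proof}
A matroid of rank zero is almost entropic. From any other finite matroid $M$ we can compute $D_M$ and $R$. By Theorem \ref{th:Matroid}, $e(D_M) \leq R$ holds iff $M$ is almost entropic, and this is undecidable by F3.

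The upper bound (\ref{eq:Upper}) applies to all algebras. The lower bounds of Lemma \ref{le:MatLow} carry over to the reduced commutative algebras $\Phi_k^+$, which have at most $2^{|D|}(k+2)$ elements. So the same equivalence holds for the restricted class.
\end{proof}

\section{Conclusion}

Finite information algebras do have set representations in which joins of domains become common refinements. Over a fixed finite lattice of domains these representations have polynomial size, but the linear size implied by \citet{kohlas18} can be guaranteed only over chains. For distributive lattices the optimal exponent can be read off the order diagram. For general lattices it cannot even be compared algorithmically with an integer.

We have not required a representation to preserve a prescribed conditional independence relation. Our lower bounds therefore also apply to representations which do, whereas the upper bounds make no claim about them. Theorem \ref{th:Undec} concerns exact comparison, and it leaves open whether $e(D)$ can be approximated algorithmically to any given precision. We also do not know whether the upper limit defining $e(D)$ is always a limit, or which real numbers occur as exponents.

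\end{document}
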